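# Zero-error stop-feedback codes for binary erasure channels: local linearity under an exponential tail, and optimal exponential moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error variable-length stop-feedback (VLSF) codes, linear or not, over a binary erasure channel with fixed erasure probability $\delta\in(0,1)$, as the number of messages $M$ grows. Our main result is a structure theorem. Suppose that the probability of needing $t$ unerased symbols beyond $\log_2M$ decays exponentially in $t$, at any positive rate. Then, near the decoding time, the codewords compatible with the channel output behave like a subset of a random linear fountain code. Two converse bounds follow. First, under the same tail condition, i.i.d. random coding asymptotically minimizes the expected number of unerased symbols in excess of every threshold at a fixed offset from $\log_2M$. Second, with no condition on the code, we determine the minimum of $\mathbb E[e^{s\tau}]$, where $\tau$ is the blocklength, up to a factor $1+o(1)$ for every $0<s<\ln\frac{2}{1+\delta}$.

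## I. Introduction

Feedback and variable-length transmission together improve the reliability of a memoryless channel [1], [2] and the speed at which its capacity can be approached [3]. With full feedback, the transmitter sees every channel output. With stop feedback, it learns only that the receiver has finished. Converse bounds for stop feedback are hard to obtain, because they must exploit the fact that the codewords are fixed in advance.

Devassy *et al.* [4] studied this difficulty on the binary erasure channel (BEC). They found the minimum average blocklength of zero-error full-feedback codes, a result that Yavas [5] recently extended to every error probability. For stop feedback, they analyzed i.i.d. random codes and random linear fountain codes [6], and asked whether the resulting gap to full feedback is fundamental. Yang and Wesel [7] reduced the gap for short messages by sending the message bits first. Gross *et al.* [8, Thm. IV.1] proved that, among linear codes with i.i.d. generator columns, uniform nonzero columns are optimal.

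A converse for linear codes cannot settle the matter, because nonlinear random codes are better when $M$ is large. One needs to know which configurations the codewords of an *arbitrary* good code can form in the decoder's list. In this paper, we answer this question for codes whose overhead has an exponential tail. We then apply the answer to the cost $\mathbb E[e^{s\tau}]$, which goes back to Campbell [9] and governs the tails of queueing delays [10]. Codes that are good for this cost satisfy a tail condition automatically.

The contributions, all for zero error probability, fixed $\delta\in(0,1)$, and $M\to\infty$, are the following.

- We prove that codes with an exponential overhead tail are locally linear (Theorem 3). In particular, any two codewords in the list differ in about half of the erased positions.
- We prove that no large subset of a random linear fountain code beats i.i.d. random coding in expected excess length (Theorem 5). By local linearity, this extends to all codes with an exponential overhead tail (Theorem 6).
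- We determine the asymptotically optimal value of $\mathbb E[e^{s\tau}]$ over *all* zero-error VLSF codes, for $0<s<\ln\frac2{1+\delta}$ (Theorem 8).

Our proofs do not remove the tail condition from Theorems 3 and 6, and they give no rate of convergence.

*Notation.* We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $k=\lfloor\log_2M\rfloor$. The indicator function is $\mathbf 1\{\cdot\}$. A sequence of random variables is *tight* if it is bounded in probability. We let $G_M$ be an integer-valued random variable with $\mathbb P[G_M\le n]=\exp(-M2^{-n})$ for $n\in\mathbb Z$, and we set
$$V(\lambda)=\sum_{j\ge0}\bigl(1-e^{-\lambda2^{-j}}\bigr),\qquad\text{so that}\qquad \mathbb E[(G_M-n)^+]=V(M2^{-n}).\tag{1}$$

## II. Definition

**Definition 1** (cf. [3], [4]). A zero-error VLSF code with $M$ messages consists of:

1. A random variable $U$ known to both terminals. We place no restriction on its alphabet.
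2. Encoders $f_n$ that produce the channel inputs $f_n(U,W)\in\{0,1\}$, where the message $W$ is uniform on $[M]$ and independent of $U$.
3. An almost surely finite stopping time $\tau$ of the filtration generated by $U$ and the channel outputs, at which $W$ is decoded correctly with probability one.

Let $\mathcal L_n$ be the *list* of messages compatible with the first $n$ unerased symbols, where we imagine that transmission continues forever. Given $U$ and the outputs, $W$ is uniform on the list. Hence the best stopping rule is to stop at the $K$th unerased symbol, where
$$K=\min\{n:|\mathcal L_n|=1\}.$$
We always use this rule. By Wald's identity, $\mathbb E[\tau]=\mathbb E[K]/(1-\delta)$. Since $n$ bits divide the messages into at most $2^n$ classes,
$$\mathbb P[K\le n]\le\mathbb E\bigl[1/|\mathcal L_n|\bigr]\le 2^n/M.\tag{2}$$

**Definition 2.** A sequence of codes with $M\to\infty$ has an *exponential tail* if there are $C,a>0$ such that, for every integer $t\ge0$,
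$$\limsup_{M\to\infty}\mathbb P[K>k+t]\le Ce^{-at}.\tag{3}$$

We also need subsets of random linear fountain codes. Let $A$ be a nonempty finite subset of a binary vector space, and let $g_1,g_2,\dots$ be independent uniformly random affine functions from this space to $\mathbb F_2$. We denote by $\nu_A$ the law of $((-1)^{g_1(x)})_{x\in A}$. We denote by $K_A$ the least $n$ such that $g_1,\dots,g_n$ distinguish a uniformly chosen point of $A$ from all other points of $A$.

## III. Existing Results for BEC

With full feedback, it is optimal to repeat each bit of a Huffman codeword until it arrives.

**Theorem 1** ([4, Cor. 6]). The minimum average blocklength of a zero-error full-feedback code is $(k+2-2^{k+1}/M)/(1-\delta)$.

For stop feedback, two random ensembles give the following values.

**Theorem 2** ([4, Thms. 7 and 9] and their proofs). A codebook with i.i.d. uniform entries satisfies
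$$\mathbb P[K\le n]=(1-2^{-n})^{M-1}.\tag{4}$$
For $M=2^k$, a linear code with independent uniform nonzero generator columns satisfies $\mathbb E[K]=k+\sum_{i=1}^{k-1}(2^i-1)/(2^k-2^i)$.

Both ensembles have an exponential tail. The overhead $\mathbb E[K]-k$ of the linear ensemble tends to $1.6066\ldots$. For the i.i.d. ensemble, $\mathbb E[K]=\mathbb E[G_M]+o(1)$. The difference $\mathbb E[G_M]-\log_2M$ stays within $2\cdot10^{-6}$ of $1/2+\gamma_{\rm E}/\ln2=1.33274\ldots$, where $\gamma_{\rm E}$ is Euler's constant [11].

## IV. Local Structure of VLSF Codes

The *column* of the code at position $i$ is the vector with entries $(-1)^{f_i(U,w)}$. Choose uniformly a position that was erased before the $n$th unerased symbol, restrict its column to $\mathcal L_n$, and multiply it by an independent uniform sign. Let $\mu_n$ be the law of the resulting vector, given $U$ and the outputs. If no position was erased, define $\mu_n$ arbitrarily.

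**Theorem 3.** Consider a sequence of zero-error VLSF codes with an exponential tail, and fix $t\in\mathbb Z$. Then $|\mathcal L_{k+t}|$ is tight. Moreover, the messages in $\mathcal L_{k+t}$ can be labeled by distinct points of a binary vector space, as a function of $U$ and the outputs up to the $(k+t)$th unerased symbol, so that the set $A_t$ of labels has the following properties.

1. The total variation distance between $\mu_{k+t}$ and $\nu_{A_t}$ tends to zero in probability.
2. For every fixed $j\ge0$, $\ \mathbb P[K\le k+t+j]=\mathbb P[K_{A_t}\le j]+o(1)$.

*Proof:* See Appendices A–C. ∎

Thus, on the erased positions, the sum of any even number of codewords from the list has relative weight close to $0$ or close to $1/2$. For two distinct codewords, only $1/2$ is possible.

The proof examines the codewords that disagree with the channel output in exactly one position. Their number is proportional to a likelihood ratio whose logarithm is tight and symmetric in a growing number of columns. We show that this forces these codewords to be almost orthogonal. Any partial dependence inside the list would, however, produce many such codewords correlated with a single function.

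One consequence is that, conditionally on the list, the failure probability decays at one bit per symbol, however small the rate $a$ in (3) is.

**Corollary 4.** Under the assumptions of Theorem 3, fix $j\ge0$ and let $X=(|\mathcal L_{k+t}|-1)2^{-j}$. Then
$$\mathbb E\Bigl[\frac X{1+X}\Bigr]-o(1)\le\mathbb P[K>k+t+j]\le\mathbb E[\min\{1,X\}]+o(1).$$

*Proof:* Three distinct points of a binary vector space are affinely independent. Given $A_t$ and the true point, the other points therefore survive $j$ affine functions pairwise independently, each with probability $2^{-j}$. Apply the second-moment bound, the union bound, and Theorem 3. ∎

## V. Novel Bounds for VLSF Codes

For codes with an exponential tail, Theorem 3 reduces the converse problem to a question about sets of binary vectors. An affinely independent set gives the i.i.d. ensemble, and a subspace gives a random linear fountain code. The next theorem shows that the first choice is asymptotically the best.

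**Theorem 5.** Consider finite subsets $A$ of binary vector spaces and integers $n\to\infty$ such that $|A|2^{-n}\to\Lambda\in(0,\infty)$. Then
$$\liminf\mathbb E[(K_A-n)^+]\ge V(\Lambda).$$

*Proof:* See Appendix D. ∎

**Theorem 6.** Every sequence of zero-error VLSF codes with an exponential tail satisfies, for every fixed $t\in\mathbb Z$,
$$\mathbb E[(K-k-t)^+]\ge\mathbb E[(G_M-k-t)^+]-o(1).\tag{5}$$
The i.i.d. ensemble attains equality for every $t$.

*Proof:* See Appendix E. ∎

The inequalities (5) are an asymptotic form of the increasing convex order. Letting $t\to-\infty$ shows that the gap observed in [4] persists throughout this class of codes.

**Corollary 7.** Every sequence of zero-error VLSF codes with an exponential tail satisfies $(1-\delta)\mathbb E[\tau]\ge\mathbb E[G_M]-o(1)$.

*Proof:* By (2), $\mathbb E[(k+t-K)^+]\le2^t$. Together with (5), this gives $\mathbb E[K]\ge\mathbb E[G_M]-2^t-o(1)$ for every $t$. ∎

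Our last result makes no assumption on the code.

**Theorem 8.** Fix $\delta\in(0,1)$ and $0<s<\ln\frac2{1+\delta}$, and let
$$\kappa=\frac{(1-\delta)e^s}{1-\delta e^s}\in(1,2).$$
As $M\to\infty$, the infimum over all zero-error VLSF codes with $M$ messages satisfies
$$\inf\mathbb E[e^{s\tau}]=(1+o(1))\sum_{n\in\mathbb Z}\kappa^n\bigl(e^{-M2^{-n}}-e^{-M2^{1-n}}\bigr).\tag{6}$$
The i.i.d. ensemble attains this value.

*Proof:* See Appendix F. ∎

Theorem 8 determines the optimal value of $s^{-1}\ln\mathbb E[e^{s\tau}]$ to within $o(1)$ channel uses. It covers every $s>0$ for which the i.i.d. ensemble has a finite moment.

For $M=2^k$, the full-feedback repetition scheme achieves $\mathbb E[e^{s\tau}]=\kappa^k$. When $\kappa=\sqrt2$, the right-hand side of (6) is about $2.12\,\kappa^k$, whereas random linear fountain codes give about $2.22\,\kappa^k$.

## Appendix A: Reduction to Independent Columns

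In Appendices A–C we assume (3).

Let $S_n$ be the set of the first $n$ unerased positions. Given $S_m$, with largest element $T$, draw $i_1,i_2,\dots$ independently and uniformly from $[T]\setminus S_m$. (This set is nonempty with probability tending to one as $m\to\infty$.) Put $S'_n=S_m\cup\{i_1,\dots,i_n\}$. For a set $S$ of size $m+n$ with largest element $T$,
$$\frac{\mathbb P[S'_n=S]}{\mathbb P[S_{m+n}=S]}=\Bigl(\frac\delta{1-\delta}\Bigr)^n\binom{m+n-1}{n}\frac{n!}{(T-m)^n}.$$
For fixed $n$, this ratio tends to one in probability under the law of $S_{m+n}$, because $(T-m)/m\to\delta/(1-\delta)$. The two laws therefore merge in total variation.

Choose $R\to\infty$ with $R=o(k)$, so slowly that this holds uniformly over $n\le2R$ when $m=k-R$. We call $n=R+t$ a *level* if $t\in\mathbb Z$ is fixed. At a level, any event determined by $(U,W,S_{k+t})$ changes its probability by $o(1)$ when $S_{k+t}$ is replaced by $S'_n$.

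Write $\mathcal A=\mathcal L_m$ and $\mu=\mu_m$. We view each $w\in\mathcal A$ as the function $c\mapsto c(w)$ of the column $c$. Inner products and norms are those of $L^2(\mu)$.

Let $c_l$ be the column at $i_l$, restricted to $\mathcal A$ and multiplied by its entry at $W$. Given $(\mathcal A,\mu,W)$, the $c_l$ are i.i.d. with law $\mu(\,\cdot\mid c(W)=1)$. We denote this probability law by $P$ and define
$$L_n=\{w\in\mathcal A:c_1(w)=\dots=c_n(w)=1\},\qquad N_n=|L_n|,\qquad\lambda_n=|\mathcal A|2^{-n}.$$
Thus $\mathbb P[K\le k+t]=P[N_{R+t}=1]+o(1)$.

Let $Q$ be the law under which $(\mathcal A,\mu)$ is unchanged but the $c_l$ are i.i.d. with law $\mu$. On the data $\mathcal D_n=(\mathcal A,\mu,c_1,\dots,c_n)$ we have $dP/dQ=N_n/\lambda_n$. Under $P$, the message $W$ is uniform on $L_n$ given $\mathcal D_n$.

**Lemma 9.** There is $\eta\in(0,1)$ such that the following hold at every level.

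1. $\ln\lambda_n$ and $N_n$ are tight under $P$, and $N_n/\lambda_n$ is uniformly integrable under $Q$.
2. For every $\varepsilon>0$, with $P$-probability tending to one, every $w\in L_n\setminus\{W\}$ satisfies $-\varepsilon\le\langle w,W\rangle\le1-\eta$.

*Proof:* By (2), $\mathbb E[1/\lambda_n]\le2^t$. The probability that $N_{n+j}=1$ is at most $2^j/\lambda_n$ given $(\mathcal A,\mu)$, and at most $2^j/N_n$ given $\mathcal D_n$. Hence both $P[\lambda_n>B]$ and $P[N_n>B]$ are at most $P[N_{n+j}>1]+2^j/B$. Tightness now follows from (3). Uniform integrability follows from
$$\mathbb E_Q\bigl[(N_n/\lambda_n)\mathbf 1\{N_n/\lambda_n>B\}\bigr]=P[N_n/\lambda_n>B].$$

A message $w$ survives each column with probability $(1+\langle w,W\rangle)/2$. The conditional mean number of $w\in L_n$ with $\langle w,W\rangle<-\varepsilon$ is therefore at most $\lambda_n(1-\varepsilon)^n$, which tends to zero in probability. The probability that some $w\in L_n\setminus\{W\}$ has $\langle w,W\rangle>1-\eta$ is at most $(1-\eta/2)^{-j}P[N_{n+j}>1]$. Choose $\eta$ with $1-\eta/2>e^{-a}$, and let first $M$ and then $j$ tend to infinity. ∎

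## Appendix B: An Auxiliary Result

Let $r=\lfloor R/2\rfloor$. For $i\in[r]$, let $L_n^i$ be the list obtained when $c_i$ is replaced by $-c_i$. These lists are disjoint. We denote their union by $\mathcal G_n$.

**Lemma 10.** At every level,
$$X_n=\frac1{r^2}\sum_{w,w'\in\mathcal G_n}|\langle w,w'\rangle|\longrightarrow0\quad\text{in $Q$-probability.}$$

The proof borrows two standard ideas. One is that a bounded symmetric statistic is almost uncorrelated with each of its arguments [12]. The other is that posterior means stabilize as observations are added, as in [13].

*Proof:* Let $P^*$ be obtained from $P$ by negating $c_J$, where $J$ is independent and uniform on $[r]$. On $\mathcal D_n$,
$$\frac{dP^*}{dQ}=\Gamma_n=\frac{|\mathcal G_n|}{r\lambda_n},$$
and under $P^*$ the message $W$ is uniform on $\mathcal G_n$ given $\mathcal D_n$. Expectations in this proof are under $P^*$.

*Step 1: tightness.* Under $Q$, the variable $\Gamma_n$ is an average of $r$ variables distributed as $N_n/\lambda_n$, so it is uniformly integrable. Consequently, events of small $Q$-probability have uniformly small $P^*$-probability, and $\Gamma_n$ is tight under $P^*$. Since also $P^*[\Gamma_n\le\varepsilon]\le\varepsilon$, the variable $F_n=\ln\Gamma_n$ is tight under $P^*$.

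*Step 2: extreme correlations are rare.* Fix $\varepsilon>0$, and call $w$ *bad* if $\langle w,W\rangle\notin[-\varepsilon,1-\eta]$. For $i\ne J$, the set $L_n^i$ does not contain $W$ and lies in the list defined by the $n-2$ columns other than $c_i$ and $c_J$. By Lemma 9, the fraction $\alpha$ of indices $i$ for which $L_n^i$ contains a bad message tends to zero in probability.

For every $B$, the number of bad messages in $\mathcal G_n$, divided by $r\lambda_n$, is at most
$$B\alpha+\frac1r\sum_{i\le r}\frac{|L_n^i|}{\lambda_n}\mathbf 1\{|L_n^i|>B\lambda_n\}.$$
The $Q$-mean of the second term is uniformly small when $B$ is large. By Step 1, the fraction of bad messages in $\mathcal G_n$ tends to zero in $P^*$-probability.

*Step 3: the posterior mean vanishes.* Let $b_n=|\mathcal G_n|^{-1}\sum_{w\in\mathcal G_n}w$, which is the conditional mean of the function $W$ given $\mathcal D_n$. More generally, for $I\supseteq[r]$, let $b_I$ be its conditional mean given $(\mathcal A,\mu)$ and the columns indexed by $I$. The value $\mathbb E\|b_I\|^2$ depends only on $|I|$, and for $I\subseteq I'$,
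$$\mathbb E\|b_{I'}-b_I\|^2=\mathbb E\|b_{I'}\|^2-\mathbb E\|b_I\|^2.\tag{7}$$
Pass to any subsequence along which $v_t=\lim\mathbb E\|b_{R+t}\|^2$ exists for all $t$. Then $v_t$ increases to a limit $v_\infty\le1$. We show that $v_\infty=0$.

Fix $n=R+t$ and set
$$\Delta=F_{n+1}-F_n=\ln\bigl(1+b_n(c_{n+1})\bigr).$$
Given $\mathcal D_n$, the column $c_{n+1}$ has density $1+b_n$ with respect to $\mu$. Since $x\ln^2x\le1$ on $(0,2]$, we have $\mathbb E[\Delta^2]\le1$.

Fix integers $l\ge1$ and $t'>t$. Let $I_0$ consist of the $l$ largest elements of $[n+1]$, and put
$$\tilde b=b_{[R+t']\setminus I_0},\qquad \xi_i=\tilde b(c_i)-\langle\tilde b,W\rangle\quad(i\in I_0).$$
Given $(\mathcal A,\mu,W,J)$ and the columns outside $I_0$, the $\xi_i$ are i.i.d. and centered, with variance at most $1$ and absolute value at most $2$.

Let $\phi$ be truncation to $[-B,B]$. Because $F_{n+1}$ is symmetric in the columns indexed by $I_0$,
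$$\bigl|\mathbb E[\phi(F_{n+1})\xi_{n+1}]\bigr|=\Bigl|\mathbb E\Bigl[\phi(F_{n+1})\frac1l\sum_{i\in I_0}\xi_i\Bigr]\Bigr|\le\frac B{\sqrt l}.$$
Because $F_n$ does not involve $c_{n+1}$, we also have $\mathbb E[\phi(F_n)\xi_{n+1}]=0$. Therefore
$$|\mathbb E[\Delta\,\xi_{n+1}]|\le \frac B{\sqrt l}+2P^*\bigl[\max\{|F_n|,|F_{n+1}|\}>B\bigr]^{1/2}.\tag{8}$$

Now let $\xi=b_n(c_{n+1})-\langle b_n,W\rangle$. Neither $b_n$ nor $\tilde b$ involves $c_{n+1}$, so $\mathbb E[(\xi-\xi_{n+1})^2]\le\mathbb E\|b_n-\tilde b\|^2$. Comparing both with $b_{[R+t']\setminus\{n+1\}}$ and using (7), we obtain
$$\limsup\bigl(\mathbb E\|b_n-\tilde b\|^2\bigr)^{1/2}\le\sqrt{v_{t'-1}-v_t}+\sqrt{v_{t'-1}-v_{t'-l}}.$$
Combine this with (8), and let $t'$, then $l$, then $B$ tend to infinity. The result is
$$\limsup\mathbb E[\Delta\,\xi]\le\sqrt{v_\infty-v_t}.\tag{9}$$

For a lower bound, put $\zeta=\langle b_n,W\rangle$ and note that $\mathbb E[\zeta]=\mathbb E\|b_n\|^2$. Given $(\mathcal D_n,W)$, the variable $b_n(c_{n+1})$ has mean $\zeta$ and variance $\|b_n\|^2-\zeta^2$. The slope of $\ln(1+x)$ is at least $1/2$ on $(-1,1]$. Hence
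$$\mathbb E[\Delta\,\xi]\ge\tfrac12\mathbb E\bigl[\|b_n\|^2-\zeta^2\bigr]=\tfrac12\mathbb E[\zeta(1-\zeta)].$$
By Step 2, the distance of $\zeta$ from $[0,1-\eta]$ tends to zero in probability. Thus $\liminf\mathbb E[\Delta\,\xi]\ge\eta v_t/2$. Together with (9), this gives $\eta v_t/2\le\sqrt{v_\infty-v_t}$. Letting $t\to\infty$ yields $v_\infty=0$.

*Step 4: conclusion.* The average of $\langle w,w'\rangle$ over $\mathcal G_n\times\mathcal G_n$ is $\|b_n\|^2$, whose mean tends to zero. The mean of the average negative part also tends to zero, by Step 2 and the uniformity of $W$ on $\mathcal G_n$. Since $\lambda_n\Gamma_n$ is tight, $X_n\to0$ in $P^*$-probability. Finally, $X_n\le(\lambda_n\Gamma_n)^2$, so for every $\varepsilon'>0$,
$$Q[X_n>\varepsilon]\le P^*[X_n>\varepsilon]/\varepsilon'+Q[\lambda_n\varepsilon'>\sqrt\varepsilon].$$
Let $M\to\infty$ and then $\varepsilon'\to0$. ∎

## Appendix C: Proof of Theorem 3

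For $\mathcal V\subseteq\mathcal A$, let $e_{\mathcal V}(c)$ be the indicator that $c=1$ on $\mathcal V$, and let $p(\mathcal V)$ be its mean under $\mu$. For $w\notin\mathcal V$, call the pair $(\mathcal V,w)$ *$\varepsilon$-irregular* if
$$p(\mathcal V)-p(\mathcal V\cup\{w\})>\varepsilon\qquad\text{and}\qquad|2p(\mathcal V\cup\{w\})-p(\mathcal V)|>\varepsilon.$$
The second quantity equals $|\langle w,e_{\mathcal V}\rangle|$. We first show that, with probability tending to one, $L_n$ contains no such pair.

Work under $Q$ and fix $B$. Let $E_i$ be the event that $N_{n+1}\le B$ and that $|\langle w,e_{\mathcal V}\rangle|>\varepsilon$ for some $w\in L_{n+1}^i$ and $\mathcal V\subseteq L_{n+1}$.

For a given $\mathcal V$, suppose that $z$ messages of $\mathcal G_{n+1}$ satisfy this inequality. A suitably signed sum of them has inner product at least $z\varepsilon$ with $e_{\mathcal V}$, and has norm at most $r\sqrt{X_{n+1}}$. Hence
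$$\frac1r\sum_{i\le r}\mathbf 1\{E_i\}\le\frac{2^B\sqrt{X_{n+1}}}{\varepsilon}.$$
By Lemma 10 and symmetry, $Q[E_1]\to0$.

The list defined by $c_2,\dots,c_{n+1}$ is distributed as $L_n$. Suppose it has at most $B$ members and contains an $\varepsilon$-irregular pair $(\mathcal V,w)$. With conditional probability greater than $\varepsilon$, the column $c_1$ equals $1$ on $\mathcal V$ and $-1$ at $w$, and then $E_1$ occurs. Since $N_n$ is tight under $Q$, the $Q$-probability that $L_n$ contains an $\varepsilon$-irregular pair tends to zero. By uniform integrability, so does its $P$-probability.

Under $P$, the list size is tight and $W$ is uniform on the list. Lemma 9 therefore also shows that, with probability tending to one, all pairs of distinct messages in $L_n$ have inner product at most $1-\eta$.

For a fixed finite set $L$, the sign-symmetric laws on $\{\pm1\}^L$ form a compact set. It thus suffices to identify the laws $\nu$ that have no irregular pair for any $\varepsilon>0$ and no two coordinates with inner product $1$.

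For such a law, adding a message to $\mathcal V$ either halves $p(\mathcal V)$ or leaves it unchanged. Hence
$$2^{|\mathcal V|}p(\mathcal V)=\sum_{\mathcal V'\subseteq\mathcal V}\hat\nu(\mathcal V'),\qquad\text{where }\hat\nu(\mathcal V')=\mathbb E_\nu\prod_{w\in\mathcal V'}c(w),$$
is a positive integer for every $\mathcal V$. By Möbius inversion, every $\hat\nu(\mathcal V)$ is an integer. It cannot equal $-1$, since $p(\mathcal V)>0$. So $\hat\nu$ takes only the values $0$ and $1$.

The sets with $\hat\nu=1$ are closed under symmetric difference. Therefore $\nu$ is uniform on a subgroup $H$ of $\{\pm1\}^L$, which contains the constant vector $-1$. Regard $H$ as a binary vector space, and label $w$ by the linear functional on $H$ given by evaluation at $w$. The labels are distinct, and their set $A$ satisfies $\nu_A=\nu$.

Now label the list so that the distance in the first claim is as small as possible. In the model of Appendix A, the law formed from the positions $[T]\setminus S_n'$ differs from the restriction of $\mu$ to $L_n$ by at most $n/(T-m)$ in total variation. This tends to zero in probability, which proves the first claim. Tightness of $|\mathcal L_{k+t}|$ follows from Lemma 9.

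Finally, the next $j$ columns can be coupled, with probability $1-o(1)$, with $j$ independent samples from $\nu_{A_t}$, each multiplied by its entry at $W$. Thus $P[N_{n+j}=1]=\mathbb P[K_{A_t}\le j]+o(1)$, which proves the second claim. ∎

## Appendix D: Proof of Theorem 5

We use the pairwise independence of the buckets of a random affine map. This property is also central to the analysis of linear hashing in [14], [15].

*Step 1: passage to the limit.* For each $\lambda\in\{\Lambda2^j:j\in\mathbb Z\}$, shift $n$ so that $|A|2^{-n}\to\lambda$. The *cell* is the set of $x\in A$ with $g_1(x)=\dots=g_n(x)=0$. Let $N$ be its size. Let $N'$ and $N''$ count its points with $g_{n+1}=0$ and $g_{n+1}=1$, respectively.

Call a set of points a *cycle* if it has even size and zero sum. A nonempty cycle has at least four points, and those with four points are the affine planes. Let $Z$ be the number of planes in the cell.

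A tuple whose largest affinely independent subset has $j$ points lies in the cell with probability $2^{-nj}$. There are $O(|A|^j)$ such tuples of any given length, so all moments of $N$ are bounded. Along a subsequence, $(N',N'',Z)$ converges in law, with all moments, for every $\lambda$. The relations below are derived before the limit and stated in the limit.

We have $\mathbb P[K_A\le n]\to\mathbb P[N=1]/\lambda$. By Fatou's lemma, it suffices to prove that
$$\sum_{\lambda\le\Lambda}D_\lambda\ge0,\qquad D_\lambda=e^{-\lambda}-\frac{\mathbb P[N=1]}\lambda.\tag{10}$$
The first three factorial moments of $N$ are $\lambda,\lambda^2,\lambda^3$. In particular, $|D_\lambda|\le\lambda$, so the sum converges. For $0\le x\le\lambda$, put
$$h_\lambda(x)=e^x\,\mathbb E[(1-x/\lambda)^N]-1.$$
This function and its first three derivatives vanish at zero, and
$$D_\lambda=e^{-\lambda}\bigl(h_\lambda'(\lambda)-h_\lambda(\lambda)\bigr).\tag{11}$$

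The affine group of $\mathbb F_2^{n+1}$ is doubly transitive. Hence the sizes of any two distinct fibers of $(g_1,\dots,g_{n+1})$ in $A$ have the law of $(N',N'')$. Averaging over pairs of fibers gives, for every polynomially bounded $\varphi$,
$$\mathbb E[\varphi(N')\varphi(N'')]\ge0,\qquad\mathbb E[N''\varphi(N')]=\tfrac\lambda2\,\mathbb E[\varphi(N')].\tag{12}$$
The mean of $\prod_{x\in\mathcal V}(-1)^{g_{n+1}(x)}$ is $1$ if $\mathcal V$ is a cycle and $0$ otherwise. Therefore
$$\mathbb E\bigl[z_1^{N'}z_2^{N''}\bigm|\text{cell}\bigr]=\sum_{\text{cycles }\mathcal V\subseteq\text{cell}}\Bigl(\frac{z_1+z_2}2\Bigr)^{N-|\mathcal V|}\Bigl(\frac{z_1-z_2}2\Bigr)^{|\mathcal V|}.\tag{13}$$

*Step 2: planes.* For $0\le z\le1$, define
$$\psi_\lambda(z)=24\lambda^{-3}\,\mathbb E[Zz^{N-4}],\qquad \pi_\lambda=\psi_{2\lambda}(1/2).$$
The function $\psi_\lambda$ is nondecreasing and convex. A plane survives a new affine function with probability $1/8$. Given that it does, every other point survives with probability $1/2$. Thus $\rho=\psi_\lambda(1)$ does not depend on $\lambda$, and Jensen's inequality gives
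$$\psi_\lambda(\sqrt z)\le\psi_{\lambda/2}(z).\tag{14}$$
For the same reason, $\mathbb E[Z(N-4)]=\lambda\mathbb E[Z]$. So $z^{-\lambda}\psi_\lambda(z)$, which is convex in $\ln z$, has derivative zero at $z=1$. It follows that
$$z^{-\lambda}\psi_\lambda(z)\text{ is nonincreasing on }(0,1],\qquad\pi_\lambda\ge4^{-\lambda}\rho.\tag{15}$$

By (12) and then (13),
$$\tfrac\lambda2\mathbb P[N'=0]-\mathbb P[N'=1]=\mathbb E[N\mathbf 1\{N'=0\}]-\mathbb P[N'=1]=\mathbb E\Bigl[2^{1-N}\sum_{\text{cycles}}|\mathcal V|\Bigr]\ge8\,\mathbb E[Z2^{-N}].$$
Applied with $2\lambda$ in place of $\lambda$, this reads
$$e^{-\lambda}h'_\lambda(\lambda)\ge\lambda^2\pi_\lambda/6.\tag{16}$$

*Step 3: a differential inequality.* Write $h=h_\lambda$ and $y=h''$. With $x=x_1+x_2$ and $d=x_1-x_2$, formula (13) gives
$$e^{x}\,\mathbb E\Bigl[\Bigl(1-\frac{2x_1}\lambda\Bigr)^{N'}\Bigl(1-\frac{2x_2}\lambda\Bigr)^{N''}\Bigr]=1+h(x)+\frac{d^4e^x}{24\lambda}\psi_\lambda(1-x/\lambda)+O(d^6).$$
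Apply the operators $\partial_1\partial_2$ and $(\partial_1-\beta)(\partial_2-\beta)\partial_1\partial_2$, and set $x_1=x_2$. Both results are nonnegative by (12). Hence, for every real $\beta$,
$$y\ge0,\qquad y''-2\beta y'+\beta^2y+\lambda^{-1}e^x\psi_\lambda(1-x/\lambda)\ge0.$$

Take $\beta=\beta_0+2/x$. After multiplication by $e^{-\beta_0x}$, the first three terms form the derivative of $e^{-\beta_0x}(y'-(\beta_0+4/x)y)$, which tends to zero as $x\to0$. Thus
$$y'(x)\ge\Bigl(\beta_0+\frac4x\Bigr)y(x)-\frac1\lambda\int_0^xe^{\beta_0(x-v)}e^v\psi_\lambda(1-v/\lambda)\,dv.\tag{17}$$

We integrate (17) over $[0,\lambda]$ against the nonnegative weight $(\lambda-x)(1-\gamma(\lambda-x))$, where $0\le\gamma\le1/\lambda$. The left-hand side becomes $h'(\lambda)-2\gamma h(\lambda)$. We choose the parameters as follows.

- For $\lambda\le5.6$, take $\beta_0=0$ and $\gamma=1/\lambda$. The first term on the right contributes $4h(\lambda)/\lambda$. Put $\theta_\lambda=\lambda/6$.
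- For $\lambda>5.6$, take $\beta_0=1-4/\lambda$ and $\gamma=4/\lambda^2$. From $1-\gamma(\lambda-x)\ge x/\lambda$ we get $(1-\gamma(\lambda-x))(\beta_0+4/x)\ge1$. The first term on the right therefore contributes at least $h(\lambda)$. Put $\theta_\lambda=\lambda^2/(\lambda^2+8)$.

In both cases, we solve for $h(\lambda)$, substitute in (11), and use (16). This yields
$$D_\lambda\ge(1-\theta_\lambda)\frac{\lambda^2\pi_\lambda}6-\mathcal E_\lambda,\qquad\mathcal E_\lambda=\int_0^1\sigma_\lambda(u)\psi_\lambda(1-u)\,du,\tag{18}$$
where
$$\sigma_\lambda(u)=\begin{cases}\dfrac{\lambda^3}{36}(1-u)^2(1+2u)e^{-\lambda(1-u)},&\lambda\le5.6,\\[2mm]\theta_\lambda e^{-4(1-u)}\displaystyle\int_0^{\lambda(1-u)}v\Bigl(1-\frac{4v}{\lambda^2}\Bigr)e^{-(1-4/\lambda)v}dv,&\lambda>5.6.\end{cases}$$
It remains to show that the positive terms in (18) outweigh the errors $\mathcal E_\lambda$ after summation.

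*Step 4: the error for $\lambda\le5.6$.* By (15) and the monotonicity of $\psi_\lambda$, we have $\psi_\lambda(1-u)\le\pi_{\lambda/2}\max\{1,2-2u\}^\lambda$. The function
$$I(\lambda)=\int_0^1(1-u)^2(1+2u)\bigl(e^u\max\{\tfrac12,1-u\}\bigr)^\lambda du$$
is convex, with $I(0)=1/2$. Since $e^u(1-u)\le1$,
$$I(6)\le\frac{13}{32}+\Bigl(\frac e2\Bigr)^6\int_0^{1/2}v^2(3-2v)e^{-6v}dv<0.49.$$
Hence $I\le1/2$ on $[0,6]$, and
$$\mathcal E_\lambda\le\frac{\lambda^3}{72}\Bigl(\frac2e\Bigr)^\lambda\pi_{\lambda/2}.\tag{19}$$

*Step 5: the kernel for $\lambda>5.6$.* We claim that
$$\int_0^1\sigma_\lambda(u)\,du\le\frac14,\qquad\sigma_\lambda(u)\le0.056\,e^{4u}.\tag{20}$$
For the first bound, exchange the order of integration to obtain at most $\frac14\int_0^\infty ve^{-v}dv$. For the second, it suffices to show that $e^4\sigma_\lambda(0)\le3.05$.

Using $1-z\le e^{-z}$, we get $e^4\sigma_\lambda(0)\le\theta_\lambda(1-2/\lambda)^{-4}$. This bound decreases in $\lambda$ and is below $3$ at $\lambda=7.6$.

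For $5.6\le\lambda\le7.6$, put $z=\lambda-4$. Then $e^4\sigma_\lambda(0)=\lambda\theta_\lambda\Phi(z)$, where
$$\Phi(z)=\int_0^1u(z+4-4u)e^{-zu}du=\frac{z^2+4z-8+e^{-z}(8+4z-z^2-z^3)}{z^3}.$$
The factor $\lambda\theta_\lambda$ increases. The factor $\Phi$ decreases, because
$$e^z\Phi'(z)=1-\int_0^1\bigl(u+4u^2(1-u)\bigr)e^{z(1-u)}du\le\frac16-\frac{3z}{10}<0.$$
Evaluation at the endpoints gives the following upper bounds. The product in each column is below $3.05$, which proves (20).

| Range of $\lambda$ | $[5.6,6]$ | $[6,6.4]$ | $[6.4,6.8]$ | $[6.8,7.2]$ | $[7.2,7.6]$ |
|---|---|---|---|---|---|
| $\Phi(\lambda-4)$ | 0.617 | 0.568 | 0.520 | 0.474 | 0.432 |
| $\lambda\theta_\lambda$ | 4.910 | 5.355 | 5.798 | 6.238 | 6.676 |

*Step 6: summation.* Let $x_*$ be the number of the form $\Lambda2^j$ in $(1.4,2.8]$. Put $u_0=1$ and $u_i=1-2^{-2^{1-i}}$ for $i\ge1$. By (14), $\psi_\lambda(1-u)\le\pi_{\lambda2^{-i}}$ whenever $u\ge u_i$ and $i\ge1$.

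Consider $\lambda=2^jx_*$ with $j\ge2$. We apply this bound on each interval $[u_i,u_{i-1}]$ with $1\le i\le j$. On the remaining interval, Chebyshev's integral inequality and the convexity of $\psi_\lambda$ give
$$\int_0^{u_j}e^{4u}\psi_\lambda(1-u)\,du\le\frac{\rho+\pi_{x_*}}2\int_0^{u_j}e^{4u}du.$$
Moreover, $\sum_{j\ge2}\int_0^{u_j}e^{4u}du<0.557+0.223+0.208<0.99$. Here the last number covers all $j\ge4$, using $u_j\le2^{1-j}\ln2$. Also, $0.056\int_0^{1/2}e^{4u}du<0.09$. We use the first bound of (20) for $i=1$ and the second bound elsewhere. If $\Lambda>5.6$, this gives
$$\sum_{5.6<\lambda\le\Lambda}\mathcal E_\lambda\le0.34\sum_{2x_*\le x\le\Lambda}\pi_x+0.118\,\pi_{x_*}+0.0278\,\rho,\tag{21}$$
where $x$ also ranges over the numbers $\Lambda2^j$.

We compare the three terms of (21) with the positive terms of (18).

- For $x\ge2x_*$, the coefficient $(1-\theta_x)x^2/6$ of $\pi_x$ is at least $0.348$. This covers the first term.
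- For $x\le x_*$, subtracting (19) with $\lambda=2x$ leaves the coefficient
$$\alpha(x)=\frac{x^2}6\Bigl(1-\frac x6-\frac{2x}3\Bigl(\frac2e\Bigr)^{2x}\Bigr)\ge\frac{x^2}6\Bigl(1-\frac x6-\min\Bigl\{0.4,\frac{2x}3\Bigr\}\Bigr)>0.$$
Either choice in the minimum gives a log-concave lower bound where it is positive, so it suffices to check the endpoints of each dyadic interval. With the choice $0.4$, we find $\alpha(x_*)>0.119$. This covers the second term.
- By (15), $\alpha(x)\pi_x\ge\alpha(x)4^{-x}\rho$. Use the choice $0.4$ at $x=x_*/2$, and the choice $2x/3$ at $x=x_*/4,\ x_*/8,\ x_*/16$. The four values of $\alpha(x)4^{-x}$ are at least $0.0149$, $0.0089$, $0.0034$, and $0.0010$. Their sum is $0.0282$, which covers the third term.

If $\Lambda\le5.6$, only the errors (19) occur, and $\alpha>0$ suffices. This proves (10). ∎

## Appendix E: Proof of Theorem 6

We first show that $xV(x)$ is convex. With $x_j=x2^{-j}$,
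$$(xV(x))''=\frac1x\sum_{j\ge0}x_j(2-x_j)e^{-x_j}.$$
If $x\le2$, all terms are nonnegative. Otherwise, the term with $x_j\in(1/2,1]$ is at least $1/e$. The negative terms come from the intervals $(2,4],(4,8],\dots$ and have total magnitude below $0.16+0.15+0.02<1/e$. The tangent at $\lambda$ therefore gives, for all $x>0$,
$$V(x)\ge V(\lambda)+\lambda V'(\lambda)-\lambda^2V'(\lambda)/x.\tag{22}$$

Fix $t$ and $\varepsilon>0$, and put $\lambda=M2^{-k-t}$. For a positive integer $l$, let $A=A_{t-l}$ be the set in Theorem 3, and put $\Lambda=|A|2^{-l}$. By (2), $\mathbb E[1/\Lambda]\le1/\lambda$. Since $l+j$ further bits identify at most $2^{l+j}$ members of the list,
$$\mathbb P[\Lambda>B]\le\mathbb P[K>k+t+j]+2^j/B.$$
Hence there is $B$, independent of $l$, such that the event $E=\{1/B\le\Lambda\le B\}$ has probability at least $1-\varepsilon$ for large $M$.

By Theorem 5 and compactness, we can fix $l$ so large that every deterministic set $A'$ with $|A'|2^{-l}\in[1/B,B]$ satisfies
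$$\sum_{j\ge0}\mathbb P[K_{A'}>l+j]\ge V(|A'|2^{-l})-\varepsilon.$$
The $j$th term is at most $B2^{-j}$, so a fixed finite number of terms captures the sum up to $\varepsilon$. Applying the second claim of Theorem 3 to these terms gives
$$\mathbb E[(K-k-t)^+]\ge\mathbb E[V(\Lambda)\mathbf 1\{E\}]-2\varepsilon-o(1).$$
By (22), the first term on the right is at least $V(\lambda)-\varepsilon(V(\lambda)+\lambda V'(\lambda))$. Since $\lambda$ stays in a compact interval and $\varepsilon$ is arbitrary, (5) follows from (1).

For the i.i.d. ensemble, equality follows from (4), the bound $\mathbb P[K>k+j]\le2^{1-j}$, and dominated convergence. ∎

## Appendix F: Proof of Theorem 8

Let $\tilde\delta=\delta e^s\in(0,1)$, and let $\tilde{\mathbb E}$ denote expectation when the same codebook is used over a BEC with erasure probability $\tilde\delta$. Over either channel, $\tau$ is almost surely finite exactly when, for almost every $U$, any two codewords differ in infinitely many positions.

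An erasure pattern that ends at $\tau$ has $K$ unerased symbols, and
$$e^{s\tau}(1-\delta)^K\delta^{\tau-K}=\kappa^K(1-\tilde\delta)^K\tilde\delta^{\tau-K}.$$
Hence $\mathbb E[e^{s\tau}]=\tilde{\mathbb E}[\kappa^K]$. The sum in (6) is $\mathbb E[\kappa^{G_M}]$. Since $\kappa<2$, (4) and dominated convergence show that the i.i.d. ensemble attains it up to a factor $1+o(1)$.

For the converse, suppose that $\tilde{\mathbb E}[\kappa^K]\le(1-\varepsilon)\mathbb E[\kappa^{G_M}]$ along some sequence of codes, for a fixed $\varepsilon>0$. We may assume that $M2^{-k}$ converges. Then $\tilde{\mathbb E}[\kappa^{K-k}]$ is bounded. By Markov's inequality, the sequence has an exponential tail over the channel with erasure probability $\tilde\delta$, so Theorem 6 applies to that channel.

For every integer $x$,
$$\kappa^x=(\kappa-1)^2\sum_{t\in\mathbb Z}\kappa^{t-1}(x-t)^+.$$
Apply this identity to $K-k$ and to $G_M-k$. Theorem 6 and Fatou's lemma give
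$$\liminf\tilde{\mathbb E}[\kappa^{K-k}]\ge\lim\mathbb E[\kappa^{G_M-k}]>0,$$
where the limit on the right can be taken term by term because $V(\lambda)\le2\lambda$, $V(\lambda)=O(\ln\lambda)$ as $\lambda\to\infty$, and $1<\kappa<2$. This is a contradiction. ∎
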